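# Limits of the Unified Scheme for Essentially Less Noisy Broadcast Channels with Receiver Message Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two-receiver discrete memoryless broadcast channels in which each receiver knows part of the other's message. Asadi, Ong, and Johnson adapted Marton's scheme to this setting by a pre-coding step, and conjectured that this step preserves optimality. We disprove the conjecture and determine the exact worst-case loss. Whenever Marton's scheme is optimal without side information, the adapted scheme achieves at least 4/5 of the capacity region with side information. This constant is best possible, even on essentially less noisy channels, with side information at only one receiver, and with the scheme applied to any fixed number of letters. We also show that the capacity region of every two-receiver channel appears, rescaled and to any accuracy, as a corner of the capacity region of an essentially less noisy channel with side information. Extending the known capacity result from more capable to essentially less noisy channels is therefore, up to approximation, as hard as the general broadcast problem.

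## I. Introduction

We ask how far the capacity results of Asadi, Ong, and Johnson [1] for broadcast channels with receiver message side information can be extended. Their *unified scheme* is Marton's scheme [2] preceded by a pre-coding step, which moves every message known to a receiver into the common layer. The following is known about the resulting inner bound.

1. It is tight for
   - (a) complementary side information [3], [4] and degraded message sets [5], on every channel;
   - (b) deterministic and more capable channels [1] and semideterministic channels [6], for all message configurations.
2. It is not tight on the channels of Huang, Liu, and Liu [7], where Marton's scheme already fails without side information. The certified gap in their explicit example is about $10^{-6}$ nats per channel use.

Both items are consistent with the conjecture [8, Conjecture 1] that the pre-coding turns any scheme that is optimal without side information into one that is optimal with it.

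Natural test cases are Nair's *essentially more capable* and *essentially less noisy* channels [9]. On both classes, superposition coding is optimal without side information. For general channels, by contrast, the recent characterization of Salek and Smith [10] uses unbounded auxiliary alphabets and leaves computability open.

### A. Contributions

We give a construction that turns any channel into an essentially less noisy one (Theorem 1), and we establish the following results.

- The capacity formula of [1] for more capable channels extends to essentially more capable channels. It also holds on essentially less noisy channels when the side-information rate at the weaker receiver is at most that at the stronger one (Theorem 2).
- Without this rate condition, essentially less noisy channels contain an approximate copy of every two-receiver capacity region (Theorem 3).
- On channels where Marton's scheme is optimal without side information, the worst-case fraction of capacity achieved by the unified scheme is exactly $4/5$ (Theorems 4 and 5). The conjecture is thus false, with an unbounded additive gap.

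The proofs use no numerical computation and do not depend on the counterexample in [7].

## II. System Model

We use the model of [1]. A channel $T$ is a memoryless law $p(y_1,y_2\mid x)$ on finite alphabets. The messages $M_1,\dots,M_5$ are independent and uniform, with rates $\mathbf R=(R_1,\dots,R_5)$. Receiver 1 knows $M_5$ and requests $(M_1,M_2,M_4)$. Receiver 2 knows $M_4$ and requests $(M_1,M_3,M_5)$. The capacity region $\mathcal C(T)$ is the closure of the set of tuples achievable with vanishing average error probability.

Logarithms are to base 2. Vector inequalities, positive parts, and the addition of a scalar to a vector are coordinatewise.

For finite auxiliaries $(U_0,U_1,U_2)$ that determine $X$, define the vectors $\ell(\mathbf R)$ and $\mathbf b$ by

$$
\begin{aligned}
\ell_1&=R_1+R_2+R_4, & b_1&=I(U_0,U_1;Y_1),\\
\ell_2&=R_1+R_3+R_5, & b_2&=I(U_0,U_2;Y_2),\\
\ell_3&=\ell_1+R_3, & b_3&=b_1+I(U_2;Y_2\mid U_0)-I(U_1;U_2\mid U_0),\\
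\ell_4&=\ell_2+R_2, & b_4&=b_2+I(U_1;Y_1\mid U_0)-I(U_1;U_2\mid U_0),\\
\ell_5&=\ell_1+\ell_2, & b_5&=b_1+b_2-I(U_1;U_2\mid U_0).
\end{aligned}
$$

**Definition 1.** The *unified inner bound* $\mathcal R(T)$ is the closure of the set of $\mathbf R\ge0$ with $\ell(\mathbf R)\le\mathbf b$ for some auxiliaries. Its $k$-letter extension is $\mathcal R_k(T)=\frac1k\mathcal R(T^k)$, where $T^k$ denotes $k$ uses of $T$.

These regions lie in $\mathcal C(T)$ by [1, Theorem 1].

**Definition 2.** The *superposition region* $\mathcal S(T)$ is the closure of the set of $\mathbf R\ge0$ such that, for some $p(u,x)$,

$$
\ell_2\le I(U;Y_2),\qquad \ell_4\le I(U;Y_2)+I(X;Y_1\mid U),\qquad \ell_3\le I(X;Y_1).
$$

This is the part of $\mathcal R(T)$ given by the triples $(U,X,0)$. It equals $\mathcal C(T)$ for more capable channels [1, Theorem 3].

**Definition 3 ([9]).** A set $\mathcal P$ of input laws is *sufficient* if every $p(u,v,x)$ can be replaced by a law with input marginal in $\mathcal P$ without decreasing any of $I(U;Y_i)$, $I(V;Y_i)$, $I(X;Y_i\mid U)$, $I(X;Y_i\mid V)$, and $I(X;Y_i)$, for $i=1,2$.

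A channel is *essentially less noisy* if, for some sufficient $\mathcal P$, we have $I(U;Y_2)\le I(U;Y_1)$ for all $p(u,x)$ with $p(x)\in\mathcal P$. It is *essentially more capable* if the same holds with the inequality $I(X;Y_2\mid U)\le I(X;Y_1\mid U)$ instead.

We use three elementary properties of the inner bound.

**(P1)** Every convex combination of vectors $\mathbf b$ is dominated by the vector of a single triple. To see this, add a time-sharing variable to $U_0$.

**(P2)** If $\mathbf R\ge0$, $\sigma\ge0$, and $\ell(\mathbf R)\le\mathbf b+\sigma$, then $\mathbf R'=(\mathbf R-\sigma)^+\in\mathcal R(T)$. Indeed, $\ell_j(\mathbf R')\le b_j$ whenever $\ell_j(\mathbf R')>0$. If some $\ell_j(\mathbf R')=0$, then at most one receiver $i$ has a request, of total rate at most $I(X;Y_i)$. In that case take $U_i=X$ and the other auxiliaries constant.

**(P3)** Deleting a component $O$ from the first output lowers each $b_j$ by at most $H(O)$, and leaves $b_2$ unchanged.

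With $J=H(Y_1\mid U_0,U_1)+H(Y_2\mid U_0,U_2)+I(U_1;U_2\mid U_0)$, we can also write

$$
\begin{aligned}
b_3&=H(Y_1)+H(Y_2\mid U_0)-J,\\
b_4&=H(Y_2)+H(Y_1\mid U_0)-J,\\
b_5&=H(Y_1)+H(Y_2)-J.
\end{aligned}\tag{1}
$$

Finally, every finite random variable $D$ satisfies

$$
H(D\mid U_0)+I(U_1;U_2\mid U_0,D)\le H(D\mid U_0,U_1)+H(D\mid U_0,U_2)+I(U_1;U_2\mid U_0),\tag{2}
$$

because the two sides differ by $H(D\mid U_0,U_1,U_2)$.

## III. Proposed Channel Construction

In this section, we add a key to the channel input and use a random hash of the key to scramble the second output. Receiver 1 observes the hash, which makes it essentially the stronger receiver. When the key carries $M_4$, however, receiver 2 can undo the scrambling.

We start with a lemma on random functions. Part (a) says that a sender cannot cancel a term whose value it does not know, a phenomenon familiar from broadcasting under channel uncertainty [11]. Its proof uses functional representation [12]. Part (c) is the collision estimate behind the leftover hash lemma [13].

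**Lemma 1.** Let $\Gamma$ be a finite group, and let $(K,S,C)$ be finite random variables with $S\in\Gamma$. Let $g$ and $g'$ be uniformly random functions from finite sets to $\Gamma$, independent of each other and of $(K,S,C)$. Then

- (a) $H(g(K)S\mid g,C)\ge H(g(K)\mid g,C)$;
- (b) $H(g'(\phi(K))\mid g',C)\le H(g(K)\mid g,C)$ for every fixed map $\phi$;
- (c) $H(g(K)\mid g)\ge-\log\big(\max_\kappa p_K(\kappa)+1/|\Gamma|\big)$.

*Proof.* (a) Fix the value of $C$, and write $S=\sigma(K)$ for a random function $\sigma$ independent of $(K,g)$. Conditioning on $\sigma$ cannot increase the left side. For each fixed $\sigma$, the function $\kappa\mapsto g(\kappa)\sigma(\kappa)$ is uniformly random.

(b) For each fixed $g'$, the function $\kappa\mapsto g'(\phi(\kappa))g(\kappa)$ is uniformly random. The right side therefore equals $H(g'(\phi(K))g(K)\mid g,g',C)$. Now apply (a) to $g'$, with $S=g(K)$ and conditioning variable $(C,g)$.

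(c) Let $K'$ be an independent copy of $K$. By Jensen's inequality, the entropy is at least $-\log\Pr\{g(K)=g(K')\}$. This probability is at most $\Pr\{K=K'\}+1/|\Gamma|$. ∎

**Definition 4.** Let a finite group $\Gamma$ with $|\Gamma|\ge2$ act on the second output alphabet of $T$, and let $\Omega$ be the orbit of $Y_2$. The *locked channel* $T^*$ has input $(K,X)\in\mathbb Z_N\times\mathcal X$ and outputs

$$
Y_1^*=\big(g,\ g(K),\ Y_1,\ \Omega,\ O\big),\qquad Y_2^*=\big(g,\ g(K)Y_2\big).
$$

Here $g:\mathbb Z_N\to\Gamma$ is a uniformly random function, drawn afresh by the channel at each use and unknown to the sender. The component $O$ is $(K,Y_2)$ passed through an independent erasure channel whose probability of not erasing is $\eta=N^{-1/10}$.

Thus $T^*$ is an ordinary finite memoryless channel.

**Theorem 1.** For all sufficiently large $N$:

- (a) $H(O)\le1/2$ for every input law;
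- (b) if $\mathbf R\in\mathcal C(T)$, then $\mathbf R+(0,0,0,\log|\Gamma|-1,0)\in\mathcal C(T^*)$;
- (c) $T^*$ is essentially less noisy.

Parts (a) and (b) are proved here, and part (c) in Appendix A. Every locked channel below uses such an $N$.

*Proof.* (a) With $h_2$ the binary entropy function, $H(O)\le h_2(\eta)+\eta\log(N|\mathcal Y_2|)$, which tends to zero.

(b) For $N\ge|\Gamma|$, Lemma 1(c) shows that the channel $K\to(g,g(K))$ has capacity at least $\log|\Gamma|-1$. Send an additional part of $M_4$ over this channel, and use a code for $T$ on the input $X$. Receiver 1 sees $Y_1$ directly. Receiver 2 computes the keys from $M_4$ and recovers $Y_2$. ∎

## IV. Capacity Results

In this section, we first identify where the formula of [1] remains valid. We then prove the embedding theorem and determine the worst-case loss of the unified scheme.

We need the side-information version of the Nair–El Gamal outer bound [14]. For every $\mathbf R\in\mathcal C(T)$, there is a law $p(u,v,x)$ with

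$$
\begin{aligned}
\ell_1&\le I(V;Y_1), & \ell_3&\le I(V;Y_1)+I(X;Y_2\mid V),\\
\ell_2&\le I(U;Y_2), & \ell_4&\le I(U;Y_2)+I(X;Y_1\mid U).
\end{aligned}\tag{3}
$$

These are inequalities (35), (38), and (39) of [1] and the mirror image of (35), after the usual time-sharing and cardinality reduction. Their derivation assumes no ordering of the receivers.

The next theorem is a direct adaptation of the arguments in [9].

**Theorem 2.** If $T$ is essentially more capable, then $\mathcal C(T)=\mathcal S(T)$. If $T$ is essentially less noisy, then $\mathcal C(T)$ and $\mathcal S(T)$ agree on the half-space $R_4\le R_5$.

*Proof.* By sufficiency, we may take $p(x)\in\mathcal P$ in (3). It remains to show that $\ell_3\le I(X;Y_1)$. In the first case,

$$
\ell_3\le I(V;Y_1)+I(X;Y_1\mid V)=I(X;Y_1).
$$

In the second case, $\ell_3\le\ell_4\le I(U;Y_1)+I(X;Y_1\mid U)=I(X;Y_1)$. ∎

In particular, Marton's scheme is optimal without side information on every essentially less noisy channel, including when there is a common message.

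**Theorem 3.** Let $T$ be any channel, let $k\ge2$, and put

$$
\delta_k=\frac{|\mathcal Y_2|\log(k+1)+9}{k}.
$$

There are an essentially less noisy channel $T^*$ and a vector $\mathbf s=(0,0,s_3,s_4,0)\ge0$ such that, for every $\mathbf R\ge0$:

- (a) if $\mathbf R\in\mathcal C(T)$, then $\mathbf s+k\mathbf R\in\mathcal C(T^*)$;
- (b) if $\mathcal C(T^*)$ contains a tuple $\mathbf R'\ge\mathbf s+k\mathbf R-1$, then $(\mathbf R-\delta_k)^+\in\mathcal C(T)$.

Hence knowing $\mathcal C(T^*)$ to within one bit per message determines $\mathcal C(T)$ to within $O((\log k)/k)$. The construction and part (a) are given next. The converse, part (b), is in Appendix B.

*Proof (Achievability).* Let $\mathfrak S_k$ be the symmetric group, and put $c=\log k!$ and $m=\lceil k\log|\mathcal Y_2|\rceil+2$. Add to $T^k$ a noiseless link to receiver 2 with input $B\in\mathfrak S_k^m$.

Let $\Gamma=\mathfrak S_k\times\mathfrak S_k^m$ act on the second output $(Y_2^k,B)$. The first factor permutes the coordinates of $Y_2^k$, and the second multiplies $B$ on the left. Let $T^*$ be the resulting locked channel, and set

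$$
s_3=mc,\qquad s_4=(m+1)c-1.
$$

The link adds $s_3$ to the rate of $M_3$, and Theorem 1(b) adds $s_4$ to the rate of $M_4$. ∎

**Theorem 4.** Suppose that every tuple $(0,R_2,R_3,0,0)\in\mathcal C(T)$ lies in $\mathcal R(T)$. Then $\frac45\mathcal C(T)\subseteq\mathcal R(T)$.

*Proof.* Let $\mathbf R\in\mathcal C(T)$, take $(U,V,X)$ from (3), and let $\mathbf e_j$ denote the unit vectors. The triples $(U,X,0)$ and $(V,0,X)$ give, respectively,

$$
\mathbf b'\ge\ell(\mathbf R)-R_3\mathbf e_3,\qquad \mathbf b''\ge\ell(\mathbf R)-R_2\mathbf e_4.
$$

If $r=R_2+R_3$ is zero, we are done.

Otherwise, fixing $M_1,M_4,M_5$ at their best values shows that $(0,R_2,R_3,0,0)\in\mathcal C(T)$. By hypothesis, for each $\sigma>0$ some triple has $\mathbf b'''\ge r(\mathbf e_3+\mathbf e_4)-\sigma$. Then

$$
\frac{4R_2}{5r}\mathbf b'+\frac{4R_3}{5r}\mathbf b''+\frac15\mathbf b'''
\ \ge\ \frac45\ell(\mathbf R)+\frac{(R_2-R_3)^2}{5r}(\mathbf e_3+\mathbf e_4)-\sigma .
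$$

Apply (P1) and (P2), and let $\sigma\to0$. ∎

**Theorem 5.** For all integers $k\ge1$ and $L\ge3$, there is an essentially less noisy channel $T^*$ such that

$$
(0,\ L-2,\ L-2,\ L-2,\ 0)\in\mathcal C(T^*),\tag{4}
$$

while every tuple in $\mathcal R_1(T^*)\cup\dots\cup\mathcal R_k(T^*)$ satisfies

$$
2R_1+2R_2+2R_3+R_4+R_5\le4L+4\log L+13.\tag{5}
$$

At the tuple (4), the left side of (5) is $5L-10$. This violates (5) for $L\ge46$, which disproves [8, Conjecture 1]. Letting $L\to\infty$ shows that the constant in Theorem 4 is best possible.

We construct the channel and prove (4) below. The bound (5) is proved in Appendix C.

*Proof (Achievability).* Put $q=2^L$ and $\nu=q^t$, where $t\ge5$ is large. We need a bipartite graph $\mathcal E\subseteq\{1,\dots,\nu\}^2$ with two properties.

**(G1)** $|\mathcal E|\ge\nu^2\,2^{-t-1}$.

**(G2)** Every set of at most $q^{4k}$ edges splits into $4L$ classes, in each of which either all left endpoints are distinct or all right endpoints are distinct.

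We use the first-moment argument for local sparsity, which goes back to Erdős [15]. Include each edge independently with probability $2^{-t}=\nu^{-1/L}$. By Chebyshev's inequality, (G1) holds with probability tending to one as $t\to\infty$. For each $v\le2q^{4k}$, the expected number of subgraphs with $v$ vertices and $Lv+1$ edges is at most

$$
(2\nu)^v\,2^{v^2}\,\nu^{-v-1/L}\longrightarrow0.
$$

For large $t$, we can therefore fix a graph satisfying (G1) in which every nonempty subgraph on at most $2q^{4k}$ vertices has a vertex of degree at most $2L$.

Given at most $q^{4k}$ edges, repeatedly delete such a vertex from the subgraph they form. Label its remaining edges with its side and with distinct numbers from $\{1,\dots,2L\}$. These labels give the classes in (G2).

*(Channel Construction)* Let $T$ have input $(A,B)\in\mathcal E$ and outputs

$$
Y_1=(f,h,f(A)),\qquad Y_2=(f,h,h(B)),
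$$

where $f$ and $h$ are independent uniformly random functions into $\mathbb Z_q$, drawn afresh at each use. Let $\Gamma=\mathbb Z_q$ act by addition on the last coordinate of $Y_2$, and let $T^*$ be the locked channel.

*(Coding)* On $T^t$, take $U_0$ constant and $(U_1,U_2)=(A,B)$ uniform on $\mathcal E$. Send this same edge $t$ times. By (G1), $I(A;B)\le t+1$, and every value of $A$ or $B$ has probability at most $2^{t+1}q^{-t}$. Lemma 1(c), with group $\mathbb Z_q^t$, gives

$$
b_1,b_2\ge tL-t-2,\qquad b_3=b_4=b_5\ge2tL-3t-5.
$$

Since $t\ge5$, we get $(0,L-2,L-2,0,0)\in\mathcal C(T)$. Theorem 1(b) now gives (4). ∎

### A. Discussion on Prior Known Results

The pre-coding conjecture is easier to refute for superposition coding alone. Lock the channel with constant $Y_1$ and $Y_2=X\in\Gamma$, and put $c=\log|\Gamma|$. Then $(0,0,c,c-1,0)\in\mathcal C(T^*)$, whereas $\mathcal S(T^*)$ requires $R_3+R_4\le c+1/2$. This failure is repaired by reversing the order of superposition, which the unified scheme allows. In Theorem 5, no choice of auxiliaries on at most $k$ letters repairs the failure.

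Unlike the loss in [7], the loss here appears only with side information, and a relatively small amount suffices. At $R_2=R_3=L-2$, inequality (5) forces $R_4\le4\log L+21$, although $R_4=L-2$ lies in the capacity region.

The condition $R_4\le R_5$ in Theorem 2 cannot be relaxed to $R_4\le(1+\epsilon)R_5$ for any $\epsilon>0$, even with $\mathcal R$ in place of $\mathcal S$. Before locking the channel of Theorem 5, add an $r$-bit noiseless link heard by both receivers. Sending an XOR on it gives the tuple $(0,L-2,L-2,L-2+r,r)$. Moving the link output into $U_0$ and applying (2) shows that the right side of (5) grows by at most $2r$. For $L\ge46$, the violation thus persists as $r\to\infty$.

## V. Conclusion

Optimality of Marton's scheme need not survive the addition of receiver message side information. Among channels where it is optimal without side information, the unified scheme loses exactly one fifth of capacity in the worst case. Of Nair's two classes, essentially more capable channels retain the formula of [1], while essentially less noisy channels contain the general two-receiver problem to any accuracy. Our examples have very large alphabets. We have not settled small cases, such as the binary symmetric and erasure pair of [9] with $R_4>R_5$.

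## Appendix A

This appendix proves Theorem 1(c).

*(Sufficient Class)* Let $\mathcal P$ consist of the laws under which $K$ is uniform and independent of $X$. We follow the cyclic-shift argument of [9, Lemma 1]. Given $(U,V,K,X)$, take an independent uniform $\Sigma\in\mathbb Z_N$, replace $K$ by $K+\Sigma$, and append $\Sigma$ to $U$ and $V$.

The new input law is in $\mathcal P$. Given $\Sigma$, the joint law of all variables is the original one up to relabeling. Hence none of the quantities in Definition 3 decreases, and $\mathcal P$ is sufficient.

*(Reduction to One Orbit)* Take an input law in $\mathcal P$ and any auxiliary $U$. Both outputs determine $\Omega$, so

$$
\begin{aligned}
I(U;Y_2^*)&=I(U;\Omega)+I(U;g(K)Y_2\mid g,\Omega),\\
I(U;Y_1^*)&\ge I(U;\Omega)+(1-\eta)I(U;g(K)\mid g,\Omega)+\eta I(U;K,Y_2\mid\Omega).
\end{aligned}
$$

Condition on an orbit and choose a point $y_0$ in it. Write $Y_2=Sy_0$, where $S\in\Gamma$ is a function of $Y_2$. Then $K$ is uniform and independent of $S$, and $g(K)Y_2$ is a function of $g(K)S$.

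Let $P$ be the law of $(K,S)$, and let $Q$ be its law given a value of $U$. For fixed $g$, let $P_g,Q_g$ be the induced laws of $g(K)S$, and let $P'_g,Q'_g$ be those of $g(K)$. Working in nats, set

$$
d=D(Q\|P),\qquad d_1=\mathbb E\,D(Q'_g\|P'_g),\qquad d_2=\mathbb E\,D(Q_g\|P_g).
$$

After averaging over $U$ and the orbit, it suffices to prove

$$
d_2\le(1-\eta)d_1+\eta d.\tag{6}
$$

Every requirement below that $N$ be large depends only on $\gamma=|\Gamma|$.

*(Two Estimates)* Put $\xi=N^{-1/3}$. Call $g$ *good* if all entries of $P_g$ and $P'_g$ are within $\xi/\gamma$ of $1/\gamma$. Each entry is an average of $N$ independent $[0,1]$-valued variables with mean $1/\gamma$. By Hoeffding's inequality,

$$
\beta:=\Pr\{g\text{ is not good}\}\le4\gamma\exp(-2N^{1/3}/\gamma^2).
$$

For every $g$, data processing gives $D(Q_g\|P_g)\le d$. Splitting according to whether $g$ is good yields, for large $N$,

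$$
\begin{aligned}
d_2&\le\ln\gamma-\mathbb E H(Q_g)+2\xi+\beta d,\\
d_1&\ge\ln\gamma-\mathbb E H(Q'_g)-\xi-\beta\ln\gamma.
\end{aligned}\tag{7}
$$

Lemma 1(a) gives $\mathbb EH(Q_g)\ge\mathbb EH(Q'_g)$. For large $N$, we thus have the first estimate,

$$
d_2\le d_1+\beta d+4\xi.\tag{8}
$$

Next let $\Delta=Q-P$ and $\tau=\max_\kappa Q_K(\kappa)\ge1/N$. For each $z$, the sum

$$
Q_g(z)-P_g(z)=\sum_\kappa\Delta\big(\kappa,g(\kappa)^{-1}z\big)
$$

has independent terms and total mean zero. Summing the variances gives

$$
\mathbb E\|Q_g-P_g\|_2^2\le\|\Delta\|_2^2\le4\tau\big\|\sqrt Q-\sqrt P\big\|_2^2\le4\tau d.
$$

The second step holds because all entries of $P$ and $Q$ are at most $\tau$. The third is the standard Hellinger lower bound on divergence.

For good $g$, the chi-squared bound gives $D(Q_g\|P_g)\le2\gamma\|Q_g-P_g\|_2^2$. We obtain the second estimate,

$$
d_2\le(8\gamma\tau+\beta)d.\tag{9}
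$$

These bounds imply that $d_2\le d/2$ for large $N$. If $d>4\ln\gamma+4$, this follows from (7). Otherwise, the binary data-processing bound $\tau\ln N-\ln2\le d$ gives $\tau=O(1/\ln N)$, and (9) applies.

*(Proof of (6))* If $d\le16\xi/\eta=16N^{-7/30}$, Pinsker's inequality gives

$$
\tau\le1/N+\sqrt{d/2}=O(N^{-7/60})=o(\eta).
$$

Then (9) gives $d_2\le\eta d$, which implies (6).

If $d>16\xi/\eta$, we use (8), $d_2\le d/2$, and $\beta\le\eta/4$ to get

$$
(1-\eta)d_1+\eta d\ \ge\ d_2+(\eta/2-\beta)d-4\xi\ \ge\ d_2.\qquad∎
$$

## Appendix B

This appendix proves Theorem 3(b), by turning a code for $T^*$ into auxiliaries for $T^{kn}$.

*(Setup)* Take length-$n$ codes for $T^*$ with rates tending to $\mathbf R'$ and vanishing error probability. Set $W=(M_1,M_4,M_5)$, $U=(W,M_2)$, and $V=(W,M_3)$. By Fano's inequality, the vector of the triple $(W,M_2,M_3)$ is at least $n(\ell(\mathbf R')-1/2)$ for large $n$.

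At each use, $\Omega$ specifies just the type of the $k$ second outputs of $T$. Its entropy is therefore at most $\omega=|\mathcal Y_2|\log(k+1)$. Delete $\Omega$ and $O$ from the first output, and let $\mathbf b$ be the resulting vector. By (P3) and $\ell(1,1,1,1,1)\le6$,

$$
\mathbf b\ge n\big(\ell(\mathbf s)+k\ell(\mathbf R)-\omega-7\big),\qquad b_2\ge n(s_3-2).\tag{10}
$$

All entropies below are conditioned on the random functions. These are independent of the messages and known to both receivers.

Let $Y$ and $Z$ be the two output blocks of $T^{kn}$. Let $G=(G_0,G_1,\dots,G_m)$ list the $m+1$ components of the hashed keys, each taken over all $n$ uses. Put $G_+=(G_1,\dots,G_m)$. The outputs are now

$$
Y'=(G,Y),\qquad Z'=(G_0Z,\ G_+B).
$$

*(Removing the Scrambling)* Apply Lemma 1(a) at one use at a time, with the variables of the other uses, $G_0Z$, and $V$ in the conditioning. This gives

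$$
H(Z'\mid V)\ge H(G_0Z,G_+\mid V)\ge H(G,Z\mid V)-H(G_0\mid G_+,V).\tag{11}
$$

The first inequality in (11), together with (10), shows that

$$
H(G_+\mid V)\le H(Z')-b_2\le n(k\log|\mathcal Y_2|+2)\le nm.
$$

The $m+1$ component functions are independent and identically distributed. By symmetry and the chain rule,

$$
H(G_+\mid V)=\sum_{j=1}^mH(G_0\mid G_1,\dots,G_{j-1},V)\ge mH(G_0\mid G_+,V).
$$

Hence $H(G_0\mid G_+,V)\le n$, and (11) becomes

$$
H(Z'\mid V)\ge H(G\mid V)+H(Z\mid V,G)-n.\tag{12}
$$

*(Auxiliaries for $T^{kn}$)* Let $\Pi$ consist of $n$ new independent uniform permutations, one for each group of $k$ uses. Feed the permuted input $\Pi X$ to $T^{kn}$, so that the outputs are distributed as $(\Pi Y,\Pi Z)$.

Let $\tilde U_0$ consist of $W$, $G$, $\Pi$, and the random functions, and take $\tilde U_1=M_2$ and $\tilde U_2=M_3$. Denote the resulting vector by $\tilde{\mathbf b}$. For this triple, the quantity $J$ in (1) is

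$$
\tilde J=H(Y\mid U,G)+H(Z\mid V,G)+I(U;V\mid W,G).
$$

Since $H(Y'\mid U)=H(G\mid U)+H(Y\mid U,G)$, inequalities (12) and (2) give

$$
J\ge\tilde J+H(G\mid W)-n.\tag{13}
$$

An independent random permutation cannot decrease entropy, and $\Pi G_0Z$ has the same law as $\Pi Z$. Thus $H(Y)\le H(\Pi Y)$ and $H(G_0Z)\le H(\Pi Z)$. It follows that

$$
\begin{aligned}
H(Y')&\le H(\Pi Y)+n(s_4+1),\\
H(Z')&\le H(\Pi Z)+ns_3,\\
H(Y'\mid W)&=H(G\mid W)+H(Y\mid W,G),\\
H(Z'\mid W)&\le H(G\mid W)+H(Z\mid W,G)+ns_3.
\end{aligned}
$$

Insert these bounds, (12), and (13) into (1) and into

$$
b_1=H(Y')-H(Y'\mid U),\qquad b_2=H(Z')-H(Z'\mid V).
$$

Since $\ell(\mathbf s)=(s_4,\ s_3,\ s_3+s_4,\ s_3,\ s_3+s_4)$, we obtain

$$
\mathbf b\le\tilde{\mathbf b}+n\ell(\mathbf s)+2n.
$$

With (10), this gives $\ell(nk\mathbf R)\le\tilde{\mathbf b}+n(\omega+9)$. By (P2), $(\mathbf R-\delta_k)^+\in\mathcal R_{kn}(T)\subseteq\mathcal C(T)$. ∎

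## Appendix C

This appendix proves (5) for $k$ letters. The same proof applies to fewer letters.

Fix auxiliaries $(U_0,U_1,U_2)$ for $(T^*)^k$. The orbit at each use is determined by $(f,h)$, which receiver 1 already has. Delete the components $O$. By (P3) and Theorem 1(a), this lowers $b_3+b_4$ by at most $k$.

Condition all entropies on the random functions, and write

$$
G_i=g_i(K_i),\qquad F_i=f_i(A_i),\qquad Z_i=G_i+h_i(B_i).
$$

The outputs are $Y=(G_i,F_i)_{i\le k}$ and $Z=(Z_i)_{i\le k}$. Since $H(Y)+H(Z)\le3kL$, equation (1) shows that the original vector satisfies

$$
b_3+b_4\le3kL+k+\Psi,\qquad\text{where }\ \Psi=H(Y\mid U_0)+H(Z\mid U_0)-2J.\tag{14}
$$

We enlarge $U_0$ until, at each use, one endpoint of the edge determines the other.

*(Reducing the Support)* This step is a soft-covering argument in the style of Wyner [16]. Put $\mu=q^{2k}$. Given $U_0$, draw a list $\Theta$ of $\mu$ independent samples from $p(u_1\mid u_0)$. Select $U_1$ uniformly from the list, and then draw $U_2$ from $p(u_2\mid u_0,u_1)$.

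The law of the triple is unchanged, and $\Theta\to(U_0,U_1)\to U_2$ is a Markov chain. Appending $\Theta$ to $U_0$ therefore does not increase $J$.

Fix $U_0$ and the random functions. The law $P_\Theta$ of $Y$ given $\Theta$ is an average of $\mu$ independent, identically distributed probability vectors. Call their mean $P$. Then $\operatorname{Var}P_\Theta(y)\le P(y)/\mu$. Since $Y$ has at most $\mu$ values, Jensen's inequality gives

$$
\mathbb E\,D(P_\Theta\|P)\le\log\Big(1+\sum_{y:P(y)>0}\frac{\operatorname{Var}P_\Theta(y)}{P(y)}\Big)\le1.
$$

The same holds for $Z$. Appending $\Theta$ thus lowers $\Psi$ by at most 2.

Repeat this step for $U_2$, starting from the enlarged $U_0$. At a total cost of at most 4, each of $U_1$ and $U_2$ now takes at most $\mu$ values given $U_0$. The input is a function of the auxiliaries, so it takes at most $\mu^2=q^{4k}$ values given $U_0$.

*(Orienting the Edges)* For each value of $U_0$ and each use $i$, split the support of $(A_i,B_i)$ as in (G2). Let $\Lambda$ list the $k$ class labels of the input, so that $H(\Lambda)\le k\log(4L)$.

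Append $\Lambda$ to $U_0$. This lowers each of $H(Y\mid U_0)$ and $H(Z\mid U_0)$ by at most $H(\Lambda)$, and raises $J$ by at most $H(\Lambda)$. The final value $\Psi'$ therefore satisfies

$$
\Psi\le\Psi'+4+4k\log(4L).\tag{15}
$$

*(Bounding $\Psi'$)* Fix a value of the final $U_0$, and compute all quantities, including $J$, conditionally on it. There is a set $\mathcal I$ of uses such that $B_i$ is a function of $A_i$ for $i\in\mathcal I$, and $A_i$ is a function of $B_i$ for $i\notin\mathcal I$.

Let $C$ be any variable such that $(C,K_i,A_i,B_i)$ is independent of $(f_i,g_i,h_i)$. Parts (a) and (b) of Lemma 1 give

$$
\begin{aligned}
H(G_i\mid C)&\le H(Z_i\mid C) &&\text{for all }i,\\
H(Z_i\mid C)&\le H(G_i,h_i(B_i)\mid C)\le H(G_i,F_i\mid C) &&\text{for }i\in\mathcal I,\\
H(F_i\mid C)&\le H(h_i(B_i)\mid C)\le H(Z_i\mid C) &&\text{for }i\notin\mathcal I.
\end{aligned}\tag{16}
$$

The variable $C$ may contain the auxiliaries and all variables of the other uses. We can therefore apply these comparisons inside a joint entropy, one use at a time.

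Define

$$
D_1=(Z_{\mathcal I},G_{\mathcal I^c}),\qquad D_2=(Z_{\mathcal I},F_{\mathcal I^c}).
$$

By (16), $H(D_j\mid U_1)\le H(Y\mid U_1)$ and $H(D_j\mid U_2)\le H(Z\mid U_2)$ for $j=1,2$. Inequality (2) then gives $H(D_j)\le J$. Submodularity and the first line of (16) yield

$$
\begin{aligned}
2J&\ge H(D_1)+H(D_2)\\
&\ge H(Z_{\mathcal I},G_{\mathcal I^c},F_{\mathcal I^c})+H(Z_{\mathcal I})\\
&\ge H(G_{\mathcal I},G_{\mathcal I^c},F_{\mathcal I^c})+H(Z_{\mathcal I})\\
&\ge H(Y)-|\mathcal I|L+H(Z)-|\mathcal I^c|L.
\end{aligned}
$$

Averaging over $U_0$ gives $\Psi'\le kL$. By (14) and (15),

$$
\frac{b_3+b_4}{k}\le4L+1+\frac4k+4\log(4L)\le4L+4\log L+13.
$$

The left side of (5) is $\ell_3+\ell_4$, so (5) follows. ∎
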